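\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\setenumerate[1]{label=(\arabic*)}
\setenumerate[2]{label=(\alph*)}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\s}{\mathcal S}
\newcommand{\I}{\mathcal I}
\newcommand{\dd}{\mathbf d}
\newcommand{\fvb}{f^{\otimes}}
\newcommand{\kc}{\kappa^{\mathrm c}}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\DC}{DC}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\PEff}{PEff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

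\begin{document}

\title{The number of smooth terms needed for exact vectorial penalisation of properly efficient solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many differentiable penalisation terms must be appended to a cone-convex objective function in order to recover all Henig-properly efficient solutions of a constrained problem from unconstrained ones. For every polytope, we determine this number from the intersections of its facets. It is given by cover-free families for arbitrary terms and by a chromatic number for convex terms. For simple polytopes with $N$ facets in a fixed dimension $n\geq4$, the worst case is of order $\log N$ for arbitrary terms and equals $N$ for convex terms. In contrast, one smooth convex term with values in the symmetric $n\times n$ matrices always suffices, and this order is optimal.
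\end{abstract}

\section{Introduction}

In this paper, we consider vector optimisation problems in which a cone-convex function with values in a real linear-topological space is minimised over a compact convex set $\s\subseteq\R^n$. Vectorial penalisation removes the constraint by appending a penalisation function $\nu$ to the objective as a further criterion. For efficient solutions, this approach was developed by G\"unther and Tammer \cite{GT16,GT18} and extended to general image spaces in \cite{GKST23}; see also \cite{KT07} for the treatment of constraints as objectives. Additive exact penalties usually have to be nondifferentiable (see \cite{Ber75}). In vectorial penalisation, one smooth convex function is enough to recover all efficient solutions. Our aim is to determine how many smooth terms are needed to recover the properly efficient solutions in the sense of Henig \cite{Hen82}.

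The question arises from the work of G\"unther, K\"obis, Schm\"olling and Tammer \cite{GKST26}. Under a level set condition on $\nu$, they prove the inclusion
\begin{equation}\label{eq:source}
\PEff(f,\s,C)\supseteq\bigl(\s\cap\PEff(f,\R^n,C)\bigr)\cup\bigl(\bd(\s)\cap\PEff((f,\nu),\R^n,C\times\R_\geq)\bigr)
\end{equation}
between the sets of Henig-properly efficient solutions. They show that it can be strict, and they obtain equality under additional conditions involving $f$. We look for a differentiable penalisation that depends only on $\s$ and gives equality for every cone-convex $f$. As we shall see, no single real-valued function achieves this for a polytope of dimension at least two. We therefore admit several terms, each of which may be appended at the feasible points where it vanishes. Since the theory is formulated for general ordering cones, we also admit terms whose values are symmetric matrices, ordered by the positive semidefinite cone.

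For polytopes, our main result (Theorem~\ref{th:main}) characterises all possible numbers and orders of such terms, both with and without convexity. For simple polytopes with $N$ facets, it has the following consequences. In dimension three, four convex real-valued terms suffice, and this assertion is equivalent to the four colour theorem. In every dimension $n\geq4$, as many as $N$ convex real-valued terms may be necessary. Without convexity of the terms, $en^2\ln N+1$ are enough, and logarithmic growth in $N$ cannot be avoided. A single convex matrix-valued term suffices if and only if its order is at least $n$. We also show that the growth in $N$ is caused by the flatness of the facets, since it disappears after an arbitrarily small rounding.

The closest earlier results known to us concern short descriptions of polytopes. Averkov and Br\"ocker \cite{AB12} proved that every $n$-dimensional polytope is described by $n$ polynomial inequalities. Our results show that, for $n\geq4$, no bound depending only on $n$ is possible if the inequalities are to serve as exact penalisation terms. A linear matrix inequality describing a polytope has order at least $N$ (see \cite{Ram98}), whereas our convex nonlinear one has order $n$ in the simple case. The cover-free families that we encounter were introduced by Kautz and Singleton \cite{KS64} and studied in \cite{DR82,EFF85}; versions for hypergraphs occur in group testing \cite{IM22}. One of our lower bounds adapts an idea of Fawzi \cite{Faw19} and Averkov \cite{Ave19} from the theory of semidefinite lifts.

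The remaining sections are arranged as follows. Section~\ref{s:prelim} fixes the notation and provides the combinatorial tools. In Section~\ref{s:concepts}, we state the standing assumptions and recall the facts about proper efficiency that we need. Section~\ref{s:pen} contains the main results. There we define exact penalisation functions, derive necessary conditions, give two constructions and then count the terms. Section~\ref{s:con} concludes the paper.

\section{Preliminaries}\label{s:prelim}

\subsection{Basic notation and cone convexity}

We write $[N]\coloneqq\{1,\dots,N\}$ and $\R_\geq\coloneqq[0,\infty)$. A function is called \textbf{smooth} if it is infinitely differentiable. The identity matrix is denoted by $E$, and $A\preceq B$ means that $B-A$ is positive semidefinite. All cones contain the origin. If $H$ is a convex cone in a real linear-topological space $Y$, then $H+\inn(H)\subseteq\inn(H)$, and $0\in\inn(H)$ holds only for $H=Y$. For a convex cone $C\subseteq Y$, we denote by $C^\#$ the set of continuous linear functionals that are positive on $C\setminus\{0\}$. A function $f:\R^n\to Y$ is \textbf{$C$-convex} if
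\[
sf(x)+(1-s)f(y)-f(sx+(1-s)y)\in C\qquad\text{for all }x,y\in\R^n,\ s\in(0,1).
\]

We fix two smooth auxiliary functions. The function $\beta:\R\to[0,1]$ equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. The function $\rho:\R\to\R_\geq$ is convex, vanishes exactly on $(-\infty,0]$ and satisfies $\rho(1)=1$. By convexity, $\rho$ is nondecreasing and
\begin{equation}\label{eq:rho}
\rho(t)\geq t\quad\text{and}\quad\rho'(t)\geq1\qquad\text{for }t\geq1.
\end{equation}

The following notation allows us to treat real-valued and matrix-valued terms together.

\begin{definition}
A \textbf{format} of length $k$ is a tuple $\dd=(d_1,\dots,d_k)$ of positive integers. We associate with it the orthogonal sum $V\coloneqq V^1\oplus\dots\oplus V^k$, where $V^j=\R^{d_j}$, and the space $Z$ of symmetric block diagonal matrices with blocks of orders $d_1,\dots,d_k$. A \textbf{block subspace} is a subspace $U=U^1\oplus\dots\oplus U^k$ with $U^j\subseteq V^j$. We denote the orthogonal projection onto $U$ by $P_U$ and set
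\[
Z_U\coloneqq\{P_UAP_U\mid A\in Z\},\qquad K_U\coloneqq\{A\in Z_U\mid A\succeq0\}.
\]
\end{definition}

In the \textbf{scalar format} $(1,\dots,1)$, the block subspaces correspond to the subsets $J\subseteq[k]$, sums correspond to unions, and $(Z_U,K_U)$ is $(\R^J,\R^J_\geq)$.

For $\nu=\diag(\nu_1,\dots,\nu_k):\R^n\to Z$ and $u\in V$, we put $\nu^u(y)\coloneqq u^\top\nu(y)u$. We call $\nu$ \textbf{convex} (\textbf{quasiconvex}) if $\nu^u$ is convex (quasiconvex) for every $u\in V^1\cup\dots\cup V^k$. Thus $\nu$ is convex if and only if it is $K_V$-convex.

\subsection{Cover-free labellings and colourings}

A \textbf{complex} on $[N]$ is a family $\I$ of subsets of $[N]$ that contains all singletons and is closed under taking subsets. We put $\Delta\coloneqq\max_{I\in\I}|I|$.

\begin{definition}
Let $\I$ be a complex on $[N]$ and let $\dd$ be a format of length $k$.
\begin{enumerate}
\item A \textbf{cover-free labelling} of format $\dd$ consists of block subspaces $U_1,\dots,U_N$ with
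\[
U_i\not\subseteq\sum_{l\in I\setminus\{i\}}U_l\qquad\text{whenever }i\in I\in\I.
\]
\item A \textbf{colouring} of format $\dd$ is a partition of $[N]$ into possibly empty sets $T_1,\dots,T_k$ with $|T_j\cap I|\leq d_j$ for all $j\in[k]$ and $I\in\I$.
\end{enumerate}
\end{definition}

In the scalar format, a cover-free labelling consists of sets $J_i\subseteq[k]$ with $J_i\not\subseteq\bigcup_{l\in I\setminus\{i\}}J_l$, and a colouring is a proper colouring of the graph whose edges are the two-element members of $\I$.

The next proposition will be used to count penalisation terms in Section~\ref{s:count}. Its second part is the usual random construction of cover-free families. Its third part is a quantitative variant of the Ramsey arguments in \cite{Faw19,Ave19}.

\begin{proposition}\label{pr:comb}
Let $\I$ be a complex on $[N]$ with $p$ maximal members.
\begin{enumerate}
\item If $\I$ has a cover-free labelling of format $\dd$, then $d_1+\dots+d_k\geq\Delta$.
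\item If $k>e\Delta\ln(\Delta p)$, then $\I$ has a cover-free labelling of every format of length $k$.
\item If $\I$ contains all $(d+1)$-element subsets of $[N]$ and has a cover-free labelling of the format $(d,\dots,d)$ of length $k$, then $N<2(d+1)^{kd}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For $\{i_1,\dots,i_\Delta\}\in\I$ with $\Delta$ elements, the spaces $U_{i_1}+\dots+U_{i_r}$, $r=0,\dots,\Delta$, increase strictly.

(2) Independently for all $i$ and $j$, put $U_i^j=V^j$ with probability $1/\Delta$ and $U_i^j=\{0\}$ otherwise. Let $i\in I\in\I$. For each $j$, the probability that $U_i^j=V^j$ and $U_l^j=\{0\}$ for all $l\in I\setminus\{i\}$ is at least $\Delta^{-1}(1-1/\Delta)^{\Delta-1}\geq1/(e\Delta)$, where $0^0=1$. Hence the required condition fails for $(I,i)$ with probability at most $e^{-k/(e\Delta)}$. It suffices to consider maximal sets $I$, and $\Delta p\,e^{-k/(e\Delta)}<1$.

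(3) Put $t\coloneqq(d+1)^k\geq2$ and suppose that $N\geq2t^d$. Start with $B_0\coloneqq[N]$ and $W_0\coloneqq\{0\}$. For $r=1,\dots,d$, let $A_r$ be a largest subset of $B_{r-1}$ on which the map
\[
i\mapsto\bigl(\dim(W_{r-1}^j+U_i^j)\bigr)_{j\in[k]}
\]
is constant. Choose $i_r\in A_r$ and put $W_r\coloneqq W_{r-1}+U_{i_r}$ and $B_r\coloneqq A_r\setminus\{i_r\}$. The map has at most $t$ values. Therefore $|B_{r-1}|\geq2t^{d-r+1}-1$ implies $|A_r|\geq2t^{d-r}$ and $|B_r|\geq2t^{d-r}-1$. So all choices are possible and there exists $i\in B_d$.

Fix $j\in[k]$. If $W_d^j=V^j$, then $U_i^j\subseteq W_d^j$. Otherwise $\dim W_d^j<d$, so that $W_r^j=W_{r-1}^j$ for some $r\in[d]$. As $i,i_r\in A_r$, we get
\[
\dim(W_{r-1}^j+U_i^j)=\dim W_r^j=\dim W_{r-1}^j,
\]
and again $U_i^j\subseteq W_d^j$. Thus $U_i\subseteq U_{i_1}+\dots+U_{i_d}$. Since $\{i,i_1,\dots,i_d\}\in\I$, the labelling is not cover-free, a contradiction.
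\end{proof}

For curved constraints, we will let the colour vary along the set where a constraint is active. This rests on the following covering lemma.

\begin{lemma}\label{le:cover}
Let $F_1,\dots,F_N\subseteq\R^n$ be compact sets such that no point lies in more than $m$ of them. Then there are smooth compactly supported functions $\psi_{ij}:\R^n\to[0,1]$, $i\in[N]$, $j\in[m]$, such that $F_i\subseteq\bigcup_{j}\inn(\{\psi_{ij}=1\})$ for every $i$, and $\psi_{1j},\dots,\psi_{Nj}$ have pairwise disjoint supports for every $j$.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, all sets are empty. For $m\geq1$, no point lies in more than $m-1$ of the compact sets $F_i'\coloneqq F_i\cap\bigcup_{l<i}F_l$. Let $\psi_{ij}$, $j<m$, be the functions obtained for these sets. The sets
\[
F_i''\coloneqq F_i\setminus\bigcup_{j<m}\inn(\{\psi_{ij}=1\})\subseteq F_i\setminus\bigcup_{l<i}F_l
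\]
are compact and pairwise disjoint. We choose functions $\psi_{im}$ with disjoint compact supports such that $\psi_{im}=1$ near $F_i''$.
\end{proof}

\section{Solution concepts in constrained vector optimisation}\label{s:concepts}

Our assumptions on the objective function are
\begin{equation}\tag{$A$}\label{A}
\begin{cases}
Y\text{ is a real linear-topological space},\\
C\subseteq Y\text{ is a pointed convex cone with }C\neq\{0\},\\
f:\R^n\to Y\text{ is $C$-convex},
\end{cases}
\end{equation}
and those on the feasible set are
\begin{equation}\tag{$A_\s$}\label{AS}
\begin{cases}
g_1,\dots,g_N:\R^n\to\R\text{ are smooth and convex},\\
\s\coloneqq\{x\in\R^n\mid g_i(x)\leq0\text{ for all }i\}\text{ is compact},\\
\text{there is }x^0\in\R^n\text{ with }g_i(x^0)<0\text{ for all }i,\\
F_i\coloneqq\{x\in\s\mid g_i(x)=0\}\neq\emptyset\text{ for all }i.
\end{cases}
\end{equation}
We study the problem
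\begin{equation}\tag{$P_\s$}\label{P}
\operatorname*{argmin}_{x\in\s}{}_{\!C}\ f(x).
\end{equation}

\subsection{Proper efficiency}

We use the solution concepts of \cite[Section~3]{GKST26}.

\begin{definition}[Henig-proper efficiency \cite{Hen82}]
Let $Y$ and $C$ be as in \eqref{A}, let $\mathcal D\subseteq\R^n$ and $h:\R^n\to Y$. For a cone $H\subseteq Y$, put
\[
\Eff(h,\mathcal D,H)\coloneqq\{x\in\mathcal D\mid h(x)-h(y)\notin H\setminus\{0\}\text{ for all }y\in\mathcal D\}.
\]
Let $\DC(C)$ be the family of \textbf{Henig dilating cones}, that is, of convex cones $H\neq Y$ with $C\setminus\{0\}\subseteq\inn(H)$. The set of \textbf{Henig-properly efficient solutions} is
\[
\PEff(h,\mathcal D,C)\coloneqq\bigcup_{H\in\DC(C)}\Eff(h,\mathcal D,H).
\]
\end{definition}

The following scalarisation result is well known. We include the proof because $Y$ need not be locally convex.

\begin{lemma}\label{le:scal}
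If $x\in\mathcal D$ minimises $\lambda\circ h$ on $\mathcal D$ for some $\lambda\in C^\#$, then $x\in\PEff(h,\mathcal D,C)$. The converse holds if $\mathcal D$ is convex and $h$ is $C$-convex.
\end{lemma}

\begin{proof}
For the first assertion, take $H=\{\lambda>0\}\cup\{0\}$. Conversely, let $x\in\Eff(h,\mathcal D,H)$ with $H\in\DC(C)$. Since $C+\inn(H)\subseteq\inn(H)\subseteq H\setminus\{0\}$, the convex set $Q\coloneqq h[\mathcal D]-h(x)+C$ does not meet the nonempty open convex set $-\inn(H)$. Hence there are a continuous linear functional $\lambda$ and $\alpha\in\R$ with $\lambda<\alpha$ on $-\inn(H)$ and $\lambda\geq\alpha$ on $Q$. From $0\in Q$ we get $\alpha\leq0$, and scaling in $\inn(H)$ gives $\alpha\geq0$. Thus $\lambda\in C^\#$, and $x$ minimises $\lambda\circ h$ on $\mathcal D$.
\end{proof}

\subsection{The feasible set and its active constraints}

Assume \eqref{AS}. For $x\in\s$, let $I(x)\coloneqq\{i\mid g_i(x)=0\}$. From now on, $\I$ denotes the complex
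\[
\I\coloneqq\{I\subseteq[N]\mid I\subseteq I(x)\text{ for some }x\in\s\},
\]
so that $\Delta$ is the largest number of constraints that are active at one feasible point. Our main case is
\begin{equation}\tag{$A_P$}\label{AP}
\begin{cases}
\text{\eqref{AS} holds with }g_i(x)=\langle a_i,x\rangle-b_i,\\
F_1,\dots,F_N\text{ are the distinct facets of the polytope }\s.
\end{cases}
\end{equation}
Such a polytope is \textbf{simple} if every vertex lies in exactly $n$ facets, and then $\Delta=n$.

\begin{remark}\label{re:ray}
Suppose that some convex functions are nonpositive on $\s$ and negative at $x^0$, and that one of them vanishes at each point of $\bd(\s)$. Then they describe $\s$. Indeed, for $y\notin\s$ the segment $[x^0,y]$ meets $\bd(\s)$, and a function vanishing there is positive at $y$. In particular, the last line of \eqref{AS} can always be achieved by deleting constraints.
\end{remark}

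We need the Kuhn--Tucker theorem in the following form.

\begin{lemma}[{\cite[Theorems~28.2 and~28.3]{Roc70}}]\label{le:KT}
Assume \eqref{AS}. If $x\in\s$ minimises a convex function $h:\R^n\to\R$ on $\s$, then there are $I\subseteq I(x)$ and $\mu_i>0$, $i\in I$, such that $h(y)+\sum_{i\in I}\mu_ig_i(y)\geq h(x)$ for all $y\in\R^n$.
\end{lemma}

The next lemma shows that $\I$ also controls the nearly active constraints at nearly feasible points.

\begin{lemma}\label{le:margin}
Assume \eqref{AS}. The sets $\s^\delta\coloneqq\{y\mid g_i(y)\leq\delta\text{ for all }i\}$, $\delta>0$, are compact, and every open set $\Omega\supseteq\s$ contains one of them. Moreover, there is $\delta>0$ such that
\begin{equation}\label{eq:margin}
\{i\mid g_i(y)\geq-\delta\}\in\I\qquad\text{for all }y\in\s^\delta.
\end{equation}
\end{lemma}

\begin{proof}
The convex function $\max_ig_i$ has a nonempty bounded level set, so all its level sets are compact \cite[Corollary~8.7.1]{Roc70}. As $\delta\downarrow0$, the compact sets $\s^\delta\setminus\Omega$ decrease and have empty intersection. For each $I\notin\I$, the same is true of the compact sets $\{y\in\s^\delta\mid g_i(y)\geq-\delta\text{ for all }i\in I\}$. Hence all these sets are empty for small $\delta$.
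\end{proof}

\section{Vectorial penalisation with several terms}\label{s:pen}

In this section, we assume \eqref{AS}. Given a format $\dd$, a function $\nu=\diag(\nu_1,\dots,\nu_k):\R^n\to Z$ and a block subspace $U$, we put
\[
\nu_U\coloneqq P_U\nu P_U,\qquad\fvb_U\coloneqq(f,\nu_U):\R^n\to Y\times Z_U,\qquad\s_U\coloneqq\{x\in\s\mid\nu_U(x)=0\}.
\]
We compare \eqref{P} with the unconstrained penalised problems
\begin{equation}\tag{$P_U^\otimes$}\label{PU}
\operatorname*{argmin}_{x\in\R^n}{}_{\!C\times K_U}\ \fvb_U(x).
\end{equation}
In the scalar format, \eqref{PU} arises by appending the terms $\nu_j$, $j\in J$, to the objective, and $\s_U$ consists of the feasible points at which these terms vanish. For $U=\{0\}$, we obtain the unconstrained problem without penalisation and $\s_U=\s$.

\subsection{Exact penalisation functions}

\begin{definition}
A \textbf{penalisation function} of format $\dd$ is a function $\nu:\R^n\to Z$ with $\s=\{y\in\R^n\mid\nu(y)\preceq0\}$. Its blocks $\nu_1,\dots,\nu_k$ are its \textbf{terms}. It is called \textbf{exact} if
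\begin{equation}\label{eq:exact}
\PEff(f,\s,C)=\bigcup_{U}\bigl(\s_U\cap\PEff(\fvb_U,\R^n,C\times K_U)\bigr)
\end{equation}
holds for all $Y$, $C$ and $f$ satisfying \eqref{A}, where $U$ runs through the block subspaces.
\end{definition}

\begin{remark}
For $\dd=(1)$ and continuous $\nu$, formula \eqref{eq:exact} is equality in \eqref{eq:source}. Indeed, $\nu$ vanishes on $\bd(\s)$, and zeros of $\nu$ in $\inn(\s)$ contribute nothing new, by Lemma~\ref{le:incl} below and \cite[Theorem~3.12]{GKST26}. For $k$ real-valued terms, \eqref{eq:exact} is the expression obtained by formally applying this decomposition to one constraint after another.
\end{remark}

One inclusion in \eqref{eq:exact} always holds. As in \cite[Section~4.2]{GKST26}, it follows by taking the zero-level section of a dilating cone.

\begin{lemma}\label{le:incl}
Assume \eqref{A} and let $\nu$ be a penalisation function. Then the right-hand side of \eqref{eq:exact} is contained in the left-hand side.
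\end{lemma}

\begin{proof}
Let $x\in\s_U\cap\Eff(\fvb_U,\R^n,G)$ with $G\in\DC(C\times K_U)$. The convex cone $H\coloneqq\{v\mid(v,0)\in G\}$ contains the open set $\{v\mid(v,0)\in\inn(G)\}\supseteq C\setminus\{0\}$. For $c\in C\setminus\{0\}$ we have $-c\notin H$, since otherwise $0\in\inn(G)$. Hence $H\in\DC(C)$. If $f(x)-f(y)\in H\setminus\{0\}$ for some $y\in\s$, then
\[
\fvb_U(x)-\fvb_U(y)=(f(x)-f(y),0)+(0,-\nu_U(y))\in G\setminus\{0\},
\]
which is impossible. Thus $x\in\Eff(f,\s,H)$.
\end{proof}

Both of our constructions are based on the following sufficient condition.

\begin{lemma}\label{le:suff}
Let $\nu:\R^n\to Z$ satisfy $\nu\preceq0$ on $\s$, and let $U_1,\dots,U_N$ be block subspaces with
\begin{equation}\label{eq:dom}
g_i(y)\leq\tr(P_{U_i}\nu(y))\qquad\text{for all }y\in\R^n,\ i\in[N].
\end{equation}
Then $\nu$ is an exact penalisation function. Moreover, only the finitely many subspaces $U=\sum_{i\in I}U_i$, $I\in\I$, are needed in \eqref{eq:exact}.
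\end{lemma}

\begin{proof}
By \eqref{eq:dom}, $\nu(y)\preceq0$ implies $y\in\s$, so $\nu$ is a penalisation function. Assume \eqref{A} and let $x\in\PEff(f,\s,C)$. By Lemma~\ref{le:scal}, $x$ minimises the convex function $\lambda\circ f$ on $\s$ for some $\lambda\in C^\#$. Take $I$ and $\mu_i$ from Lemma~\ref{le:KT} and put
\[
U\coloneqq\sum_{i\in I}U_i,\qquad W\coloneqq\sum_{i\in I}\mu_iP_{U_i}.
\]
Then $W=P_UWP_U$, and $W$ is positive definite on $U$. Hence $\tr(WA)>0$ for all $A\in K_U\setminus\{0\}$, and $(v,A)\mapsto\lambda(v)+\tr(WA)$ belongs to $(C\times K_U)^\#$. From \eqref{eq:dom} we obtain
\begin{equation}\label{eq:saddle}
\lambda(f(y))+\tr(W\nu_U(y))\geq\lambda(f(y))+\sum_{i\in I}\mu_ig_i(y)\geq\lambda(f(x))\qquad\text{for all }y\in\R^n.
\end{equation}
Taking $y=x$ and using $-\nu_U(x)\in K_U$, we get $\nu_U(x)=0$. Thus $x\in\s_U$, and \eqref{eq:saddle} together with Lemma~\ref{le:scal} gives $x\in\PEff(\fvb_U,\R^n,C\times K_U)$. The other inclusion is Lemma~\ref{le:incl}.
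\end{proof}

The following example shows that one term is enough if either smoothness or properness is given up.

\begin{example}
The convex function $\nu=\max_ig_i$ is exact, by Lemma~\ref{le:suff} with $U_i=\R$, but in general it is not differentiable. The function $\nu=\sum_i\rho\circ g_i$ is smooth and convex, vanishes on $\s$ and is positive elsewhere. Directly from the definition, it satisfies
\[
\Eff(f,\s,C)=\s\cap\Eff((f,\nu),\R^n,C\times\R_\geq);
\]
compare \cite{GKST23}.
\end{example}

\subsection{The effects of differentiability and convexity of the terms}

We now derive necessary conditions for polytopes. Efficiency forces a term that is used at one point of a facet to vanish on the whole facet. Properness requires a nonzero derivative at every point of that facet. These two requirements compete where facets meet.

\begin{lemma}\label{le:nec}
Assume \eqref{AP} and let $\nu$ be a differentiable exact penalisation function. Then there are block subspaces $U_1,\dots,U_N$ such that the following assertions hold for all $i\in[N]$ and $z\in F_i$:
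\begin{enumerate}
\item $\nu(z)u=0$ for all $u\in U_i$.
\item There are $j\in[k]$ and $u\in U_i^j$ with $\nabla\nu^u(z)\neq0$.
\item If $u\in U_i$ and $\nabla\nu^u(z)\neq0$, then $u\notin\sum_{l\in I(z)\setminus\{i\}}U_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and $x\in F_i$, and take $Y=\R$, $C=\R_\geq$ and $f=-g_i$. Then $x\in\PEff(f,\s,C)$. By exactness, there are a block subspace $U$ and $G\in\DC(C\times K_U)$ with $x\in\s_U\cap\Eff(\fvb_U,\R^n,G)$. We put $U_i\coloneqq U$ and note that $\fvb_U(x)=0$.

(1) We have $\fvb_U(x)-\fvb_U(z)=(0,-\nu_U(z))\in C\times K_U\subseteq G$, so $\nu_U(z)=0$. For $u\in U$, this gives $u^\top\nu(z)u=0$. Since $\nu(z)\preceq0$, it follows that $\nu(z)u=0$.

(2) Suppose that the assertion fails. As $\nu$ is block diagonal, polarisation shows that the derivative of $\nu_U$ at $z$ is zero. Together with $\nu_U(z)=0$, this gives
\[
\lim_{t\downarrow0}\frac{\fvb_U(x)-\fvb_U(z+ta_i)}{t}=(\|a_i\|^2,0)\in\inn(G).
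\]
Hence $\fvb_U(x)-\fvb_U(z+ta_i)\in G\setminus\{0\}$ for small $t>0$, a contradiction.

(3) Suppose that $u=\sum_{l\in I(z)\setminus\{i\}}u_l$ with $u_l\in U_l$. By (1) and symmetry, the function $\varphi_l(y)\coloneqq u^\top\nu(y)u_l$ vanishes on $F_i\cup F_l$. Both facets are convex and contain $z$, so $\nabla\varphi_l(z)$ is orthogonal to $F_i-z$ and to $F_l-z$. These sets span two different hyperplanes, and therefore $\nabla\varphi_l(z)=0$. Since $\nu^u=\sum_l\varphi_l$, we get $\nabla\nu^u(z)=0$, contrary to the assumption.
\end{proof}

In general, the vector $u$ in part (2) depends on $z$. Under quasiconvexity, one vector serves the whole facet, which leads to the second part of the next result.

\begin{proposition}\label{pr:nec}
Assume \eqref{AP} and let $\nu$ be a differentiable exact penalisation function of format $\dd$. Then $\I$ has a cover-free labelling of format $\dd$. If $\nu$ is quasiconvex, then $\I$ has a colouring of format $\dd$.
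\end{proposition}

\begin{proof}
Let $U_1,\dots,U_N$ be as in Lemma~\ref{le:nec}. For $i\in I\in\I$, choose $z\in\s$ with $I\subseteq I(z)$. Parts (2) and (3) of the lemma give $U_i\not\subseteq\sum_{l\in I\setminus\{i\}}U_l$. This proves the first assertion.

Now let $\nu$ be quasiconvex. For each $i$, take a relative interior point $x^i$ of $F_i$, an index $j(i)$ and $u_i\in U_i^{j(i)}$ such that $\varphi\coloneqq\nu^{u_i}$ has gradient $v\neq0$ at $x^i$. Recall that $\varphi=0$ on $F_i$. Given $z\in F_i$, write $x^i=sz+(1-s)z'$ with $z'\in F_i$ and $s\in(0,1)$. For small $t>0$,
\[
0<\varphi(x^i+stv)\leq\max\{\varphi(z+tv),\varphi(z')\}=\max\{\varphi(z+tv),0\}.
\]
Hence $\varphi(z+tv)\geq\varphi(x^i+stv)$, and so $\langle\nabla\varphi(z),v\rangle\geq s\|v\|^2>0$. By Lemma~\ref{le:nec}~(3), $u_i\notin\sum_{l\in I(z)\setminus\{i\}}U_l$ for every $z\in F_i$.

It follows that, for every $z\in\s$, the vectors $u_i$, $i\in I(z)$, are linearly independent. At most $d_j$ of them lie in $V^j$. Thus the sets $T_j\coloneqq\{i\mid j(i)=j\}$ form a colouring of format $\dd$.
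\end{proof}

\subsection{Construction of smooth exact penalisation functions}

We next show that the necessary conditions are sufficient. The constructions do not require the constraints to be affine. In the first one, a partition of unity decides in which direction of $V$ each nearly active constraint is recorded.

\begin{proposition}\label{pr:smooth}
Assume \eqref{AS}. If $\I$ has a cover-free labelling $U_1,\dots,U_N$ of format $\dd$, then there is a smooth exact penalisation function of format $\dd$.
\end{proposition}

\begin{proof}
After multiplying all $g_i$ by one positive constant, we may assume that \eqref{eq:margin} holds with $\delta=2$. For $I\subseteq[N]$, put
\[
\phi_I(y)\coloneqq\prod_{i\in I}\bigl(1-\beta(g_i(y))\bigr)\prod_{i\notin I}\beta(g_i(y)).
\]
These functions are smooth and nonnegative, their sum is $1$, and
\begin{equation}\label{eq:supp}
\phi_I(y)\neq0\quad\Longrightarrow\quad\{i\mid g_i(y)\geq-1\}\subseteq I\subseteq\{i\mid g_i(y)>-2\}.
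\end{equation}

Let $i\in I\in\I$. There is $j$ with $U_i^j\not\subseteq\sum_{l\in I\setminus\{i\}}U_l^j$, so we can choose $w_{I,i}\in V^j$ with
\begin{equation}\label{eq:dual}
\|P_{U_i}w_{I,i}\|=1,\qquad P_{U_l}w_{I,i}=0\quad\text{for }l\in I\setminus\{i\}.
\end{equation}
Since $w_{I,i}$ lies in a single block, $w_{I,i}w_{I,i}^\top\in Z$. Put $\varepsilon\coloneqq1/(N\max_{I,i}\|w_{I,i}\|^2)$ and $\tau(t)\coloneqq\varepsilon(e^{t/\varepsilon}-1)$. Then $\tau(t)\geq\max\{t,-\varepsilon\}$ for all $t$, and $\tau(t)\leq0$ for $t\leq0$. We define
\[
\nu(y)\coloneqq\sum_{I\in\I}\phi_I(y)\sum_{l\in I}\tau(g_l(y))\,w_{I,l}w_{I,l}^\top+R(y)E,\qquad R(y)\coloneqq2\sum_{l=1}^N\rho(g_l(y)).
\]
This function is smooth, and $\nu\preceq0$ on $\s$.

By Lemma~\ref{le:suff}, it remains to prove \eqref{eq:dom}. Fix $i$ and $y$. From $\{i\}\in\I$ we get $U_i\neq\{0\}$, and therefore
\begin{equation}\label{eq:trace}
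\tr(P_{U_i}\nu(y))\geq\sum_{I\in\I}\phi_I(y)\sum_{l\in I}\tau(g_l(y))\|P_{U_i}w_{I,l}\|^2+R(y)\geq R(y)-1.
\end{equation}
This gives \eqref{eq:dom} if $g_i(y)\leq-1$. It also does so if $m\coloneqq\max_lg_l(y)\geq1$, because then $R(y)-1\geq2m-1\geq m$ by \eqref{eq:rho}. In the remaining case, $g_i(y)>-1$ and $m<1$. By \eqref{eq:margin} and \eqref{eq:supp}, every $I\subseteq[N]$ with $\phi_I(y)\neq0$ then belongs to $\I$ and contains $i$. By \eqref{eq:dual}, the double sum in \eqref{eq:trace} equals $\tau(g_i(y))\geq g_i(y)$.
\end{proof}

A partition of unity does not preserve convexity. In the second construction, we use a Schur complement to combine all constraints of one colour into a single convex term.

\begin{proposition}\label{pr:convex}
Assume \eqref{AS}. If $\I$ has a colouring $T_1,\dots,T_k$ of format $\dd$, then there is a smooth convex exact penalisation function of format $\dd$.
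\end{proposition}

\begin{proof}
For each $j$, choose unit vectors $u_i\in V^j$, $i\in T_j$, such that every subfamily with at most $d_j$ members is linearly independent. Normalising the vectors $(1,i,\dots,i^{d_j-1})$ gives such a family. We construct a smooth convex term $\nu_j$ with
\begin{equation}\label{eq:goal}
\nu_j\preceq0\ \text{ on }\s,\qquad u_i^\top\nu_ju_i\geq g_i\ \text{ on }\R^n\text{ for all }i\in T_j.
\end{equation}
The assertion then follows from Lemma~\ref{le:suff} with $U_i=\R u_i$. If $T_j=\emptyset$, we take $\nu_j=0$. So let $T\coloneqq T_j\neq\emptyset$.

We first work near $\s$. Let $L$ be the matrix with columns $u_i$, $i\in T$, and put
\[
M(y)\coloneqq L^\top L-\diag(g_i(y))_{i\in T},\qquad\Omega\coloneqq\{y\mid M(y)\text{ is positive definite}\}.
\]
For $\xi\in\R^T$, the function $\xi^\top M(y)\xi=\|L\xi\|^2-\sum_{i\in T}g_i(y)\xi_i^2$ is concave in $y$. Hence the open set $\Omega$ is convex. For $y\in\s$, this expression is nonnegative. If it is zero, then $L\xi=0$ and $\xi$ is supported in $T\cap I(y)$. This set has at most $d_j$ elements, so $\xi=0$. Thus $\s\subseteq\Omega$.

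On $\Omega$, define the smooth function $A(y)\coloneqq LM(y)^{-1}L^\top-E$. Maximising a strictly concave quadratic function, we find
\begin{equation}\label{eq:var}
u^\top A(y)u=\max_{\xi\in\R^T}\Bigl(\sum_{i\in T}g_i(y)\xi_i^2-\|u-L\xi\|^2\Bigr)\qquad\text{for }y\in\Omega,\ u\in V^j.
\end{equation}
Therefore $u^\top Au$ is convex on $\Omega$, and $A\preceq0$ on $\s$. Inserting $u=u_i$ and the $i$th unit vector for $\xi$ gives $u_i^\top Au_i\geq g_i$ on $\Omega$.

It remains to pass from $\Omega$ to $\R^n$. By Lemma~\ref{le:margin}, there is $\delta\in(0,1]$ with $\s^\delta\subseteq\Omega$. Choose $\eta>0$ with $\eta\|y\|^2\leq1$ on $\s$, and put
\[
\gamma\coloneqq\frac{\ln(N+3)}{\delta}\geq1,\qquad q(y)\coloneqq\sum_{i=1}^Ne^{\gamma g_i(y)}+\eta\|y\|^2-N-1.
\]
Then $q\leq0$ on $\s$ and $\{q\leq2\}\subseteq\s^\delta$. Moreover, $\nabla^2q\succeq2\eta E$ and $g_i\leq q+N+1$ on $\R^n$. Let $B\coloneqq\beta(q-3)A$ on $\Omega$ and $B\coloneqq0$ elsewhere. This function agrees with $A$ on $\{q\leq1\}$ and vanishes outside the compact set $\{q\leq2\}\subseteq\Omega$, so it is smooth. Hence there is $c>0$ with
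\[
u^\top Bu\geq-c,\qquad\nabla^2(u^\top Bu)\succeq-cE\qquad\text{on }\R^n\text{ for all unit vectors }u\in V^j.
\]
We define
\[
\nu_j\coloneqq B+\Lambda\,\rho(q)E,\qquad\Lambda\coloneqq\max\Bigl\{\frac{c}{2\eta},\,c+N+2\Bigr\}.
\]
On $\s$, we have $\nu_j=A\preceq0$. Let $u\in V^j$ be a unit vector. On the open convex set $\{q<1\}$, the function $u^\top\nu_ju=u^\top Au+\Lambda\rho(q)$ is convex, and $u_i^\top\nu_ju_i\geq g_i$. At points with $q\geq1$, \eqref{eq:rho} gives
\[
\nabla^2(u^\top\nu_ju)\succeq(2\eta\Lambda-c)E\succeq0,\qquad u_i^\top\nu_ju_i\geq\Lambda q-c\geq q+N+1\geq g_i.
\]
So the Hessian of $u^\top\nu_ju$ is positive semidefinite everywhere, and \eqref{eq:goal} holds.
\end{proof}

\begin{remark}
At strictly feasible points, $-A(y)=\bigl(E+\sum_{i\in T}u_iu_i^\top/|g_i(y)|\bigr)^{-1}$. Concavity of such expressions and formulas of the type \eqref{eq:var} belong to the theory of parallel sums of Anderson and Duffin \cite{AD69}. A similar matrix, formed with the facet normals, is the inverse Hessian of Guillemin's potential in toric geometry \cite{Gui94}. Cutting off and adding a convex correction is a standard way to extend smooth convex functions; see \cite{Yan14}.
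\end{remark}

\subsection{Vectorial penalisation -- the number of terms}\label{s:count}

We can now state our main result. It shows that the formats available for a polytope depend only on which of its facets meet.

\begin{theorem}\label{th:main}
Assume \eqref{AP} and let $\dd$ be a format.
\begin{enumerate}
\item The following assertions are equivalent:
\begin{enumerate}
\item There is a differentiable exact penalisation function of format $\dd$.
\item There is a smooth exact penalisation function of format $\dd$.
\item The complex $\I$ has a cover-free labelling of format $\dd$.
\end{enumerate}
\item The following assertions are equivalent:
\begin{enumerate}
\item There is a differentiable quasiconvex exact penalisation function of format $\dd$.
\item There is a smooth convex exact penalisation function of format $\dd$.
\item The complex $\I$ has a colouring of format $\dd$.
\end{enumerate}
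\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, (b) clearly implies (a), and (a) implies (c) by Proposition~\ref{pr:nec}. The implication from (c) to (b) is Proposition~\ref{pr:smooth} in part (1) and Proposition~\ref{pr:convex} in part (2).
\end{proof}

Let $\kappa_d(\s)$ be the least number of terms of a differentiable exact penalisation function of format $(d,\dots,d)$, and let $\kc_d(\s)$ be this number when convexity is required as well. For a polytope, $\kc_1(\s)$ is thus the chromatic number of the intersection graph of its facets. By Proposition~\ref{pr:comb}~(1), we have $\kappa_1(\s)\geq\Delta\geq n$. In particular, for $n\geq2$ no differentiable real-valued penalisation function gives equality in \eqref{eq:source} for all cone-convex $f$.

For the next result, we recall that for all $N>n\geq2$ the polar of a cyclic polytope is a simple $n$-dimensional polytope with $N$ facets, any $\lfloor n/2\rfloor$ of which have a common point \cite[Lectures~0 and~2]{Zie95}.

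\begin{corollary}\label{co:count}
Assume \eqref{AP}, let $\s$ be simple and let $d\geq1$.
\begin{enumerate}
\item Each of the equalities $\kappa_d(\s)=1$ and $\kc_d(\s)=1$ is equivalent to $d\geq n$.
\item We have $\kappa_d(\s)\leq en^2\ln N+1$ and $\kc_d(\s)\leq\lceil N/d\rceil$.
\item If $n\geq2d+2$ and $\s$ is the polar of a cyclic polytope, then
\[
\kappa_d(\s)>\frac{\ln(N/2)}{d\ln(d+1)}\qquad\text{and}\qquad\kc_d(\s)=\lceil N/d\rceil.
\]
\item If $n=3$, then $\kappa_1(\s)=\kc_1(\s)$. This number is $3$ if every facet has an even number of edges, and $4$ otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{th:main} with $\Delta=n$.

(1) If $d\geq n$, then $T_1=[N]$ is a colouring of format $(d)$, so both numbers are $1$. If $d<n$, Proposition~\ref{pr:comb}~(1) gives $\kc_d(\s)\geq\kappa_d(\s)>1$.

(2) The number $p$ of maximal members of $\I$ satisfies $np\leq n\binom Nn\leq N^n$, so the first bound follows from Proposition~\ref{pr:comb}~(2). Every partition of $[N]$ into sets with at most $d$ elements is a colouring, which gives the second bound.

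(3) Any $d+1$ facets meet. Hence Proposition~\ref{pr:comb}~(3) applies, and no colour class has more than $d$ elements.

(4) Two facets of $\s$ meet if and only if they share an edge, so their intersection graph is planar. Its chromatic number is at least $3$, and it is at most $4$ by the four colour theorem \cite{RSST97}. It equals $3$ if and only if every facet has an even number of edges (a classical fact, see \cite{Jos02}). Since $3\leq\kappa_1(\s)\leq\kc_1(\s)\leq4$, it remains to show that $\kappa_1(\s)=3$ implies $\kc_1(\s)=3$. Let $J_i\subseteq[3]$ be a cover-free labelling. At a vertex, each of the three labels has an element belonging to neither of the other two. So these labels are distinct singletons, and the labelling defines a colouring.
\end{proof}

\begin{remark}
Every planar graph is a subgraph of the graph of a simplicial three-dimensional polytope, by Steinitz' theorem \cite[Lecture~4]{Zie95}. Hence the bound $\kc_1(\s)\leq4$ for all simple three-dimensional polytopes is equivalent to the four colour theorem.

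For $d=1$ and $n\geq6$, the factor $n^2$ in part (2) is optimal up to a factor of order $\ln n$. Indeed, for the polytopes in part (3), no label is covered by $r=\lfloor n/2\rfloor-1$ others. By \cite{DR82}, for $r\geq2$ and large $N$, such a family of $N$ sets needs a ground set with at least $c\,r^2\ln N/\ln r$ elements, where $c>0$ is an absolute constant.
\end{remark}

\begin{example}\label{ex:cyclic}
Let $\s\subseteq\R^4$ be the polar of a cyclic polytope with $N=10^6$ vertices, so that $p=N(N-3)/2$. An exact penalisation by differentiable convex real-valued terms needs $10^6$ of them. Without convexity, $308$ smooth terms suffice, because $4e\ln(4p)<308$, while $18$ differentiable terms do not. One smooth convex term with values in the symmetric $4\times4$ matrices also suffices.
\end{example}

For $n\geq5$, a convex term of order $n$ cannot even be replaced by a bounded number of smaller convex terms. This follows from Theorem~\ref{th:main} and a theorem of Dobbins and Lee \cite{DL26}: for all $n\geq5$ and $k\geq1$, there is an $n$-dimensional polytope such that every colouring of its vertices with $k$ colours has a monochromatic facet.

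\begin{corollary}
Let $n\geq5$ and $d<n$. Then $\kc_d$ is unbounded on the simple $n$-dimensional polytopes.
\end{corollary}

\begin{proof}
Given $k$, take a polytope as in the quoted theorem. Pulling its vertices one after another \cite[Section~5.2]{Gru03} yields a simplicial polytope whose boundary is combinatorially a triangulation of the original boundary without new vertices. Every vertex colouring with $k$ colours still has a monochromatic facet. Let $\s$ be the polar of this simplicial polytope. For every partition of the facets of $\s$ into $k$ classes, some class contains $n>d$ facets with a common vertex. Theorem~\ref{th:main}~(2) gives $\kc_d(\s)>k$.
\end{proof}

\begin{remark}
By \eqref{eq:saddle}, our penalisation functions recover every properly efficient solution through a linear scalarisation of \eqref{PU}, even when their terms are nonconvex. Conversely, the proof of Lemma~\ref{le:nec} only needs one recovered solution for each of the objectives $-g_i$, and a Lagrangian saddle point supplies one by Lemma~\ref{le:scal}. Hence $\kappa_1(\s)$ is also the least number of differentiable inequalities that describe a polytope $\s$ in such a way that every linear programme over $\s$ has a Lagrangian saddle point.
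\end{remark}

Finally, we show that the dependence on $N$ disappears for strongly convex constraints.

\begin{theorem}\label{th:round}
Assume \eqref{AS}, and suppose that $\nabla^2g_i\succeq\sigma E$ on $\R^n$ for some $\sigma>0$ and all $i$. Then $\kc_1(\s)\leq\Delta$. If the active gradients are linearly independent at some $x\in\s$ with $|I(x)|=\Delta$, then
\[
\kappa_1(\s)=\kc_1(\s)=\Delta.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:cover} to $F_1,\dots,F_N$ with $m=\Delta$. The Hessians of the functions $\psi_{ij}$ are bounded, so for small $\varepsilon>0$ all functions
\[
g_{ij}\coloneqq g_i-\varepsilon(1-\psi_{ij}),\qquad i\in[N],\ j\in[\Delta],
\]
are convex. They satisfy $g_{ij}\leq g_i$. At a point $y\in\s$, we have $g_{ij}(y)=0$ if and only if $y\in F_i$ and $\psi_{ij}(y)=1$. In particular, one of them vanishes at each boundary point of $\s$. By Remark~\ref{re:ray}, those $g_{ij}$ that vanish somewhere on $\s$ form a description of $\s$ satisfying \eqref{AS}. Two of them with the same index $j$ are never active at the same point. Colouring by $j$ and applying Proposition~\ref{pr:convex} to this description gives $\kc_1(\s)\leq\Delta$.

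For the lower bound, let $\nu$ be differentiable and exact with real-valued terms $\nu_1,\dots,\nu_k$. Put $a_l\coloneqq\nabla g_l(x)$ for $l\in I(x)$. If $\nu_j(x)=0$, then $x$ maximises $\nu_j$, and hence also $\langle\nabla\nu_j(x),\cdot\rangle$, on the convex set $\s$. By Lemma~\ref{le:KT}, $\nabla\nu_j(x)$ is then a nonnegative combination of the vectors $a_l$.

Fix $i\in I(x)$ and take $C=\R_\geq$ and $f=-\langle a_i,\cdot\rangle$. Then $x$ minimises $f$ on $\s$. By exactness, there are $J\subseteq[k]$ and $G\in\DC(\R_\geq\times\R^J_\geq)$ such that $\nu_j(x)=0$ for $j\in J$ and $x\in\Eff(\fvb_J,\R^n,G)$. Suppose that no $\nabla\nu_j(x)$, $j\in J$, is a positive multiple of $a_i$. By linear independence, for every $s>0$ there is $v$ with $\langle a_i,v\rangle=1$ and $\langle a_l,v\rangle=-s$ for $l\in I(x)\setminus\{i\}$. For large $s$, we have $\langle\nabla\nu_j(x),v\rangle\leq0$ for all $j\in J$. Then
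\[
\lim_{t\downarrow0}\frac{\fvb_J(x)-\fvb_J(x+tv)}{t}=\bigl(1,(-\langle\nabla\nu_j(x),v\rangle)_{j\in J}\bigr)\in\inn(G),
\]
which contradicts $x\in\Eff(\fvb_J,\R^n,G)$. So each of the $\Delta$ independent vectors $a_i$ is a positive multiple of some $\nabla\nu_j(x)$, and $k\geq\Delta$.
\end{proof}

\begin{example}
Assume \eqref{AP} with $\s$ simple, and let $\s(\varepsilon)\subseteq\s$ be defined by the constraints $g_i(x)+\varepsilon\|x\|^2\leq0$. For small $\varepsilon>0$, the point $x^0$ remains strictly feasible, and by \eqref{eq:margin} at most $n$ of these constraints are active at any point of $\s(\varepsilon)$. Theorem~\ref{th:round} gives $\kc_1(\s(\varepsilon))\leq n$. For the polytope in Example~\ref{ex:cyclic}, an arbitrarily small rounding therefore reduces the number of convex real-valued terms from $10^6$ to at most $4$.
\end{example}

\section{Conclusions}\label{s:con}

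In this paper, we determined when the Henig-properly efficient solutions of all cone-convex problems over a polytope can be recovered by vectorial penalisation with differentiable terms of prescribed orders. The answer is given by cover-free labellings of the facets in general, and by colourings if the terms are convex or quasiconvex. In both cases, infinite differentiability costs no additional terms, and the ordered image space plays no role.

For simple polytopes in a fixed dimension $n\geq4$, the worst-case number of real-valued terms is logarithmic in the number of facets without convexity and linear with it. This growth can be avoided by using one convex matrix-valued term of order $n$, or by rounding the facets.

Two questions remain open here. We have not determined the growth of $\kappa_d$ for $n\geq4$ and $n/2-1<d<n$. Moreover, our constructions depend on the margin $\delta$ in Lemma~\ref{le:margin} and give no bounds on the derivatives of the terms. Such bounds would be needed to assess their numerical value.

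\end{document}
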